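\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\imbal}{\operatorname{imbalance}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\title{\Large A Short Proof of Asymptotic Normality for Balancing Weights
in Clustered Observational Studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When whole clusters select into a treatment, balancing weights can adjust for
observed confounding, but inference must allow for dependence inside each
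cluster. Ben-Michael, Page, and Keele state that their weighting estimator is
asymptotically normal and that a plug-in estimator of its variance is
consistent. We prove both claims from first principles in about a page. Jensen's
inequality controls the tails of the cluster totals, one Taylor expansion gives
the limits of their sum and of their sum of squares, and the triangle inequality
accounts for the estimated residuals. The argument uses no limit theorem for
clustered data, and it removes a covariance condition on the fitted outcome
model. The original hypotheses also contain errors of scale, so we prove a
correctly scaled theorem and deduce the original statement from it whenever the
treated fraction has a positive limit. Without that proviso the original
statement is false.
\end{abstract}

\section{Introduction}

Many interventions reach people through the groups they belong to. A curriculum
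is adopted by a school, and a clinical protocol is adopted by a hospital. If the
groups are not randomized, the resulting design is a clustered observational
study (COS) \citep{page2020}. An analyst of a COS faces two problems. Treated and
control clusters may differ at baseline, and outcomes from the same cluster may
be dependent in ways that are hard to model.

\citet{bpk2023}, hereafter BPK, address the first problem with approximate
balancing weights. Their Theorem~1 addresses the second: it asserts asymptotic
normality of the weighting estimator and consistency of a cluster-robust plug-in
variance estimator. Its proof has three ingredients. Two are imported from
\citet[Theorems 2 and 3]{hansen2019}, namely a central limit theorem and a law of
large numbers for squared cluster totals. These rest on uniform integrability
bounds for cluster sums and are proved by separate arguments. The third is an
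expansion of the variance estimator, whose cross term is treated with a variance
calculation and an additional assumption on the fitted outcome model.

In this article, we replace all three ingredients with one short argument. First,
we measure the tail of a cluster total with a convex function, so that Jensen's
inequality reduces it directly to the tails of individual units. Next, we expand
the joint characteristic function of the sum and the sum of squares of the
totals, which yields both limits at once. Finally, we compare standard errors
instead of variances. A standard error is a Euclidean norm, so the triangle
inequality applies, no cross term appears, and the additional assumption is not
needed. The only limit theorems that we use are L\'evy's continuity theorem and
Slutsky's theorem.

The statement itself needs some care. BPK bound the variance of the estimator
away from zero, although their other conditions force it to vanish when the
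treated fraction has a positive limit. A literal proof would therefore say
nothing. We prove the theorem with the variance bound on the intended scale, and
obtain their statement as a corollary. On the intended scale, variance estimation
can require a rate of convergence for the outcome model. We give that rate, show
that it cannot be relaxed to a boundedness condition, and identify common
settings where plain consistency is enough. All references to BPK are to the
arXiv version of January 2023.

Section~\ref{sec:cos} sets up the design, and Section~\ref{sec:weights} recalls
the weights. Section~\ref{sec:inference} states the result, places it among
earlier work, and compares it with the original statement.
Section~\ref{sec:conclusion} concludes. The regularity conditions and the proofs
are in the Supplement, which follows the bibliography.

\section{The COS Design}
\label{sec:cos}

\subsection{Notation}

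Unit $i$ belongs to cluster $J_i$ and has covariates $X_i$ and outcome $Y_i$.
Cluster $\ell$ has $n_\ell$ units, covariates $W_\ell$, and treatment indicator
$A_\ell$. There are $n_1$ treated units and $n_0$ control units, and limits are
taken as $n=n_0+n_1\to\infty$. All quantities may depend on $n$. The symbols
$\sum_\ell$, $\prod_\ell$, and $\max_\ell$ always range over the \emph{control}
clusters.

Because the regularity conditions restrict the cluster sizes directly, we hold
the memberships $\bm J$ and the treatments $\bm A$ fixed, or equivalently
condition on them. The covariates may be random. We call
$\D=(\bm W,\bm A,\bm J,\bm X)$ the design and write $\E_\D$ for expectation given
$\D$.

\subsection{Estimand and Assumptions}

Write $m(w,x)$ for the mean outcome of a control unit with covariates $(w,x)$,
which is $m_{wx}(0,w,x)$ in BPK. The target is
\[
  \tilde\mu_{0wx}=\frac1{n_1}\sum_{i:\,A_{J_i}=1}m(W_{J_i},X_i).
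\]
Under the identification conditions of BPK, this is a finite sample version of
the mean outcome that treated units would have had without treatment. For control
units, let $\varepsilon_i=Y_i-m(W_{J_i},X_i)$. We maintain the sampling model
behind their bias and variance formulas: given $\D$, the residuals have mean zero
and the residual vectors of the different clusters are independent. Dependence
within a cluster is unrestricted.

\section{Approximate Balancing Weights}
\label{sec:weights}

Balancing methods choose weights by trading covariate imbalance against
dispersion \citep{zubizarreta2015,hirshberg2019}. BPK adapt this approach to the
COS design with a penalty derived from a random effects model. For a feature map
$\psi$, and with $\psi_i=\psi(W_{J_i},X_i)$, their weights $\hat\gamma$ minimize
\begin{equation}
\label{eq:program}
  \Big\|\sum_\ell\sum_{J_i=\ell}\gamma_i\psi_i
        -\sum_{i:\,A_{J_i}=1}\psi_i\Big\|_2^2
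  +\frac{\sigma^2}{C_{wx}^2}\sum_\ell
   \Big[(1-\rho)\sum_{J_i=\ell}\gamma_i^2
        +\rho\Big(\sum_{J_i=\ell}\gamma_i\Big)^2\Big]
\end{equation}
subject to $\sum_\ell\sum_{J_i=\ell}\gamma_i=n_1$ and $L\le\gamma_i\le U$. As in
their proof, the constant bounds $L$ and $U$ apply to each unit's weight, and the
hyperparameters do not depend on the outcomes being weighted. The estimator is
$\hat\mu_0=n_1^{-1}\sum_\ell\sum_{J_i=\ell}\hat\gamma_iY_i$.

We maintain their assumption that $m$ lies in a model class $\mathcal M$, for
instance $\{\alpha+\beta\cdot\psi:\alpha\in\mathbb R,\ \|\beta\|_2\le C_{wx}\}$,
and we set
\[
  \imbal(\hat\gamma)=\sup_{g\in\mathcal M}\frac1{n_1}
  \Big|\sum_\ell\sum_{J_i=\ell}\hat\gamma_i\,g(W_\ell,X_i)
       -\sum_{i:\,A_{J_i}=1}g(W_{J_i},X_i)\Big|.
\]
Substituting $Y_i=m(W_{J_i},X_i)+\varepsilon_i$ into $\hat\mu_0$ gives
\begin{equation}
\label{eq:error}
  \Big|\hat\mu_0-\tilde\mu_{0wx}
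   -\frac1{n_1}\sum_\ell\sum_{J_i=\ell}\hat\gamma_i\varepsilon_i\Big|
  \le\imbal(\hat\gamma).
\end{equation}
The proof uses only two properties of the weights: they are bounded, and they are
functions of the design.

\section{Inference}
\label{sec:inference}

\subsection{Asymptotic Normality and Variance Estimation}

Let $\hat m$ be any estimate of $m$, and put
$\hat\varepsilon_i=Y_i-\hat m(W_{J_i},X_i)$. The design-conditional variance of
$\hat\mu_0$ and its plug-in estimator, denoted $V_n^{\rm unit}$ and
$\hat V_n^{\rm unit}$ in BPK, are
\[
  V_n=\frac1{n_1^2}\sum_\ell
      \E_\D\Big[\Big(\sum_{J_i=\ell}\hat\gamma_i\varepsilon_i\Big)^2\Big],
  \qquad
  \hat V_n=\frac1{n_1^2}\sum_\ell
      \Big(\sum_{J_i=\ell}\hat\gamma_i\hat\varepsilon_i\Big)^2 .
\]
The error of the outcome model, and the factor by which clustering can magnify
its square, are
\[
  \delta_n=\sup_{w,x}|\hat m(w,x)-m(w,x)|,
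  \qquad
  \kappa_n=\frac1{n_1^2V_n}\sum_\ell
           \Big(\sum_{J_i=\ell}|\hat\gamma_i|\Big)^2 .
\]
The regularity conditions are collected in Assumption~\ref{a:reg} in the
Supplement. Parts (i)--(iii) are the conditions of BPK on cluster sizes and
residual tails. Part (iv) is the variance bound $n_1^2V_n/n_0\ge\lambda>0$.

\begin{theorem}
\label{thm:main}
Suppose that Assumption~\ref{a:reg} holds, and that the weights are functions of
the design with $L\le\hat\gamma_i\le U$ for constants $L$ and $U$.
\begin{enumerate}[(a)]
\item If $\imbal(\hat\gamma)=o_p(\sqrt{V_n})$, then
  $(\hat\mu_0-\tilde\mu_{0wx})/\sqrt{V_n}\Rightarrow N(0,1)$.
\item If $\delta_n^2\kappa_n=o_p(1)$, then $\hat V_n/V_n\to1$ in probability.
\item If both conditions hold, then
  $(\hat\mu_0-\tilde\mu_{0wx})/\sqrt{\hat V_n}\Rightarrow N(0,1)$.
\end{enumerate}
\end{theorem}

Part (c) justifies the interval $\hat\mu_0\pm z_{1-\alpha/2}\sqrt{\hat V_n}$ for
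$\tilde\mu_{0wx}$. The estimate $\hat m$ may depend on the outcomes in any way.
BPK further assume that an aggregate covariance between the residuals and the
fitted values vanishes, and suggest sample splitting or restricted model
complexity to ensure this. Theorem~\ref{thm:main} requires no such condition.

The closest earlier work is \citet{hansen2019}, whose scalar limit theorems we in
effect reprove under the same moment and size conditions. \citet{djogbenou2019}
obtain related results under stronger conditions. \citet{yap2024} uses Stein's
method and covers two-way clustering, but needs fourth moments and a bound on
$\sum_\ell n_\ell^2$ relative to the variance. Our tools are classical. The
comparison of products in Step~2 is the textbook proof of Lindeberg's theorem
\citep[Section 3.4]{durrett2019}. The link between a normal limit and convergence
of the sum of squares is due to \citet{raikov1938}. Joint transforms of a sum and
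a sum of squares are standard for self-normalized sums \citep{logan1973,li2026},
and describing uniform integrability through convex functions goes back to de la
Vall\'ee Poussin \citep[see][]{leskela2013}. Our contribution is to combine these
ideas so that a single convex function does all of the truncation.

\subsection{Recovering the Original Statement}
\label{sec:original}

With the hypotheses exactly as BPK scale them, we obtain the following.

\begin{corollary}[Theorem 1 of BPK]
\label{cor:bpk}
Let the weights solve \eqref{eq:program} with constant $L$ and $U$. Suppose that
Assumption~\ref{a:reg}(i)--(iii) holds, that $V_n\ge\lambda>0$, and that
$n_1/n\to p>0$. If $\imbal(\hat\gamma)=o_p(1/\sqrt{V_n})$, then the conclusion of
Theorem~\ref{thm:main}(a) holds. If also $\delta_n=o_p(1)$, then so do the
conclusions of (b) and (c).
\end{corollary}

BPK do not say explicitly that $p>0$, but Example~\ref{ex:p} in the Supplement
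shows that their statement fails for $p=0$. When $p>0$, the condition
$V_n\ge\lambda$ cannot be what was meant. Indeed, let $K=\max\{|L|,|U|\}$.
Assumption~\ref{a:reg}(iii) makes $\sup_{n,i}\E\varepsilon_i^2$ finite, and
Minkowski's inequality and (ii) then give
\[
  \E V_n\le K^2\Big(\sup_{n,i}\E\varepsilon_i^2\Big)
  \frac{n_0\max_\ell n_\ell}{n_1^2}\longrightarrow0 .
\]
The quantity that must be bounded below in their application of
\citet{hansen2019} is $n_1^2V_n/n_0$, and this is our condition (iv). Once
$V_n\to0$, the balance condition must also read $o_p(\sqrt{V_n})$, since
$o_p(1/\sqrt{V_n})$ would allow a constant bias. Theorem~\ref{thm:main} makes
these two corrections. Our proof of Corollary~\ref{cor:bpk} checks the hypotheses
of Theorem~\ref{thm:main} directly and does not exploit the conflict among the
original ones.

\subsection{When is a consistent outcome model enough?}

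The condition in Theorem~\ref{thm:main}(b) reduces to $\delta_n=o_p(1)$ whenever
$\kappa_n$ is bounded. By Assumption~\ref{a:reg}(iv),
\begin{equation}
\label{eq:kappa}
  \kappa_n\le\frac{K^2}{\lambda n_0}\sum_\ell n_\ell^2
          \le\frac{K^2}{\lambda}\max_\ell n_\ell .
\end{equation}
Consistency therefore suffices if the cluster sizes are bounded, or more
generally if Assumption~\ref{a:reg}(i) holds with $r=2$. It also suffices, for
any $r$, if $L\ge0$ and the residuals follow the random effects model of BPK with
fixed variance $\sigma^2>0$ and intra-class correlation $\rho>0$. In that model
$n_1^2V_n\ge\sigma^2\rho\sum_\ell(\sum_{J_i=\ell}\hat\gamma_i)^2$, so
$\kappa_n\le1/(\sigma^2\rho)$. In all cases, \eqref{eq:kappa} and
Assumption~\ref{a:reg}(ii) show that $\delta_n=O_p(n_0^{-1/4})$ is enough.

Some rate is unavoidable when clusters grow and their residuals are uncorrelated,
because model errors can then accumulate within a cluster faster than the noise
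does. In Example~\ref{ex:rate} in the Supplement, Assumption~\ref{a:reg} holds,
$\delta_n\to0$, the covariance in the condition of BPK is exactly zero, and
$\delta_n^2\kappa_n=1$. Nevertheless $\hat V_n/V_n\to2$. Thus, once the variance
bound is rescaled, no proof can give (b) in full generality from their conditions
on $\hat m$ alone.

\section{Conclusion}
\label{sec:conclusion}

We gave an elementary proof of asymptotic normality and of consistent variance
estimation for balancing weights in the COS design. The proof allows arbitrary
dependence within clusters, imposes no independence between the fitted outcome
model and the residuals, and shows how the accuracy required of that model
depends on the clustering.

Two questions remain outside our analysis. First, like BPK, we assume that the
imbalance is negligible, and primitive conditions for this in clustered data
would be useful. Second, tuning the hyperparameters on the analysis sample makes
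the weights depend on the outcomes, which calls for a further stability argument.

\clearpage
\noindent{\large\bfseries Supplement to ``A Short Proof of Asymptotic Normality
for Balancing Weights in Clustered Observational Studies''}

\section{Proofs}

\begin{assumption}
\label{a:reg}
There are constants $r\in[2,\infty)$, $C<\infty$, and $\lambda>0$ such that
\begin{enumerate}[(i)]
\item $\big(\sum_\ell n_\ell^r\big)^{2/r}\le Cn_0$;
\item $\max_\ell n_\ell^2/n_0\to0$;
\item $T(M)\equiv\sup_{n,i}
   \E\big[|\varepsilon_i|^r\one\{|\varepsilon_i|>M\}\big]\to0$ as $M\to\infty$;
\item $n_1^2V_n/n_0\ge\lambda$ almost surely, for all large $n$.
\end{enumerate}
\end{assumption}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define the standardized cluster totals, their sum, and their sum of squares:
\[
  Z_\ell=\frac1{n_1\sqrt{V_n}}\sum_{J_i=\ell}\hat\gamma_i\varepsilon_i,
  \qquad S_n=\sum_\ell Z_\ell,\qquad Q_n=\sum_\ell Z_\ell^2 .
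\]
Given $\D$, the $Z_\ell$ are independent with mean zero, and their variances
$v_\ell=\E_\D Z_\ell^2$ sum to one.

\medskip\noindent\emph{Step 1: Jensen's inequality.}
Fix $\eta\in(0,1)$ and let $h(y)=4\eta^{2-r}(y-\eta)_+^r$ for $y\ge0$. This
function is convex and nondecreasing. If $y\ge2\eta$, then $y-\eta$ is at least
$y/2$ and at least $\eta$, so
\begin{equation}
\label{eq:h}
  y^2\le h(y)\qquad\text{for }y\ge2\eta .
\end{equation}
Put $K=\max\{|L|,|U|\}$ and $a_\ell=Kn_\ell/\sqrt{\lambda n_0}$. By (iv),
$|Z_\ell|\le n_\ell^{-1}\sum_{J_i=\ell}a_\ell|\varepsilon_i|$. Jensen's
inequality and the bound $(y-\eta)_+^r\le y^r\one\{y>\eta\}$ give
\begin{equation}
\label{eq:jensen}
  H_n\equiv\sum_\ell\E\,h(|Z_\ell|)
  \le\sum_\ell\frac1{n_\ell}\sum_{J_i=\ell}\E\,h(a_\ell|\varepsilon_i|)
  \le4\eta^{2-r}\Big(\sum_\ell a_\ell^r\Big)\,
      T\Big(\frac{\eta}{\max_\ell a_\ell}\Big).
\end{equation}
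Here $\sum_\ell a_\ell^r$ is bounded by (i), and $\max_\ell a_\ell\to0$ by (ii).
Hence $H_n\to0$ by (iii).

\medskip\noindent\emph{Step 2: Taylor expansion.}
Fix real $t$ and $u$, and let $f(z)=e^{\ii tz+\ii uz^2}$ and
$\theta=\ii u-t^2/2$. For a constant $c$ depending only on $(t,u)$, and all real
$z$,
\[
  |f(z)-1-\ii tz-\theta z^2|\le c\min\{|z|^3,z^2\}
  \le c\big(2\eta z^2+h(|z|)\big).
\]
The first inequality follows from Taylor's theorem when $|z|\le1$ and from
$|f|=1$ when $|z|>1$. The second follows from \eqref{eq:h}. Next,
$|e^{\theta v_\ell}-1-\theta v_\ell|\le|\theta|^2v_\ell^2$ because
$\operatorname{Re}\theta\le0$. Also $v_\ell\le4\eta^2+\E_\D h(|Z_\ell|)$ by
\eqref{eq:h}, and $v_\ell\le1$, so
$v_\ell^2\le4\eta v_\ell+\E_\D h(|Z_\ell|)$. Since $\E_\D Z_\ell=0$, these bounds
combine to give
\[
  \big|\E_\D f(Z_\ell)-e^{\theta v_\ell}\big|
  \le c'\big(\eta v_\ell+\E_\D h(|Z_\ell|)\big),
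  \qquad c'=2c+4|\theta|^2 .
\]
For complex numbers of modulus at most one, telescoping shows that
$|\prod_\ell x_\ell-\prod_\ell y_\ell|\le\sum_\ell|x_\ell-y_\ell|$. Conditional
independence and $\sum_\ell v_\ell=1$ therefore imply
\[
  \big|\E\,e^{\ii tS_n+\ii uQ_n}-e^{\theta}\big|
  \le\E\Big|\prod_\ell\E_\D f(Z_\ell)-\prod_\ell e^{\theta v_\ell}\Big|
  \le c'(\eta+H_n).
\]
Letting $n\to\infty$ and then $\eta\to0$, we find
$\E\,e^{\ii tS_n+\ii uQ_n}\to e^{-t^2/2}e^{\ii u}$. By L\'evy's continuity
theorem, pointwise convergence to a characteristic function implies convergence
in distribution. Taking $u=0$ and then $t=0$ gives
\begin{equation}
\label{eq:limits}
  S_n\Rightarrow N(0,1),\qquad Q_n\to1\ \text{in probability}.
\end{equation}

\medskip\noindent\emph{Step 3: The triangle inequality.}
Define $\hat Z_\ell$ like $Z_\ell$, with $\hat\varepsilon_i$ in place of
$\varepsilon_i$. The vectors $(\hat Z_\ell)$ and $(Z_\ell)$ have Euclidean norms
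$(\hat V_n/V_n)^{1/2}$ and $Q_n^{1/2}$. Since
$|\hat\varepsilon_i-\varepsilon_i|\le\delta_n$,
\[
  \big|(\hat V_n/V_n)^{1/2}-Q_n^{1/2}\big|
  \le\Big(\sum_\ell(\hat Z_\ell-Z_\ell)^2\Big)^{1/2}
  \le\delta_n\sqrt{\kappa_n}.
\]
With \eqref{eq:limits}, this proves (b). Under the hypothesis of (a),
Equation~\eqref{eq:error} gives
$(\hat\mu_0-\tilde\mu_{0wx})/\sqrt{V_n}=S_n+o_p(1)$. Parts (a) and (c) now follow
from \eqref{eq:limits}, part (b), and Slutsky's theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bpk}]
Since $p>0$, we have $n_1^2\ge n_0$ for large $n$, so $V_n\ge\lambda$ implies
Assumption~\ref{a:reg}(iv). Moreover,
\[
  \frac{\imbal(\hat\gamma)}{\sqrt{V_n}}
  \le\frac{\imbal(\hat\gamma)\sqrt{V_n}}{\lambda}=o_p(1),
  \qquad
  \kappa_n\le\frac{K^2n_0^2}{\lambda n_1^2}=O(1).
\]
Theorem~\ref{thm:main} applies.
\end{proof}

\section{Counterexamples}

These examples concern the hypotheses and are not used in the proofs. In both,
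the covariates are nonrandom and the outcomes are independent fair signs, so that
$m=0$ and Assumption~\ref{a:reg}(iii) holds for every $r$. The weights solve
\eqref{eq:program} with $L=0$, $U=1$, $\rho=0$, and $\sigma^2=C_{wx}=1$, and
$\mathcal M$ is the linear class of Section~\ref{sec:weights}.

\begin{example}[The original statement fails if $p=0$]
\label{ex:p}
Let every cluster be a single unit, and let $n_1=1$. Then (i) holds with $r=2$,
and (ii) holds. Let $\psi_i=0$ for the treated unit and for control unit~1, and
let $\psi_i=n$ for the other units. The objective \eqref{eq:program} is
$n^2(1-\gamma_1)^2+\sum_i\gamma_i^2$, which equals $1$ when all of the weight is
on unit~1. Hence
\[
  n^2(1-\hat\gamma_1)^2\le1-\hat\gamma_1^2\le2(1-\hat\gamma_1),
\]
so $1-\hat\gamma_1\le2/n^2$. It follows that
$\imbal(\hat\gamma)=n(1-\hat\gamma_1)\to0$ and that
$V_n=\sum_i\hat\gamma_i^2\ge1/4$, with $V_n\to1$. All of the hypotheses of BPK
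for asymptotic normality hold, with $p=0$. However,
$|\hat\mu_0-Y_1|\le4/n^2$ and $\tilde\mu_{0wx}=0$, so the standardized error
converges in distribution to a fair sign.
\end{example}

\begin{example}[The rate in part (b) cannot be dropped]
\label{ex:rate}
Let each treatment group consist of $k^2$ clusters of size $k$, with
$k\to\infty$, and let the covariates be constant. Then $n_0=n_1=k^3$,
$\hat\gamma_i=1$, the imbalance is zero, and $V_n=k^{-3}$.
Assumption~\ref{a:reg} holds with $r=4$ and $C=\lambda=1$, and $\kappa_n=k$. Take
$\hat m\equiv k^{-1/2}$. This estimate is uniformly consistent and, being
nonrandom, has zero covariance with every residual. Here
$\delta_n^2\kappa_n=1$ and $\hat Z_\ell=Z_\ell-1/k$. By \eqref{eq:limits},
\[
  \frac{\hat V_n}{V_n}=\sum_\ell\Big(Z_\ell-\frac1k\Big)^2
  =Q_n-\frac{2S_n}{k}+1\longrightarrow2\quad\text{in probability}.
\]
\end{example}

\end{document}
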